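# How much conditional independence does calibration of verbal autopsies need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liley, Higgins and Cowan (2025) estimate the probabilities of interview answers given each of $r$ causes of death (the 'probbase') from unlabelled interviews and a known prior over causes. They assume that answers in different blocks of questions are conditionally independent in pairs. We determine the best accuracy that any method can guarantee from such data under this assumption, and under $t$-wise independence for every $t\ge2$. Our main results are worst-case and hold up to relabelling. They concern fixed $r$, $t$ and prior, and probbases whose columns have a sufficiently large squared separation $\lambda$.

With the prior known, the probbase is identified if $t\ge r$. If $t<r$, the worst-case error with unlimited data has exact order $\lambda^{-\lfloor t/2\rfloor}$. If even two entries of the prior are unknown, the threshold rises from $r$ to $2r-1$, its value when no entry is known. The posterior over causes has worst-case error of order $\lambda^{-\lfloor t/2\rfloor}$ for every $t$.

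For pairwise independence and $r\ge3$, identification fails at every strictly positive distribution whose probbase columns are not all equal, whatever the number and size of the blocks.

## 1 Introduction

A string $A$ of $s$ answers, each $0$, $1$ or NA, is recorded for every member of a population. It depends on a class $D\in\{1,\dots,r\}$ which is never recorded. Given the distribution of $A$ and the distribution $\pi$ of $D$, we ask how much can be learned about the probabilities $q_{kj}=\mathbb P(A_k=1\mid D=j)$ and about the posterior $\mathbb P(D=j\mid A)$.

In a verbal autopsy (VA), $A$ is an interview with relatives of someone who has died, and $D$ is the cause of death. The matrix $q$, called the probbase, is the main input to algorithms which assign causes. Labelled interviews are scarce, so Liley, Higgins and Cowan (2025), hereafter LHC, propose to calibrate $q$ from unlabelled ones, taking $\pi$ as known. They divide the questions into blocks and assume that any two questions from different blocks are independent given $D$. They conclude that three large blocks essentially suffice.

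Their arguments through Kruskal's theorem multiply the conditional probabilities of three blocks at once, which pairwise independence does not permit. One could simply assume more. However, pairwise independence is the form that can be assessed from correlations, and each further order is a stronger claim about the population. We therefore ask how many orders are needed, how many are saved by knowing $\pi$, and how far extra blocks can compensate for missing orders.

We answer all three questions for well-separated causes. Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Appendix A1.

### 1.1 General heuristics and main assumption

The questions are partitioned into known blocks $B_1,\dots,B_b$.

**Assumption $\mathrm{CI}_t$.** Given $D=j$, for each $j$, any $t$ or fewer answers from distinct blocks are mutually independent.

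LHC's assumption is $\mathrm{CI}_2$. We write $\mathrm{CI}_\infty$ if $\mathrm{CI}_t$ holds for all $t$. The stronger *block form* of $\mathrm{CI}_t$ requires any $t$ or fewer whole blocks to be independent given $D$. All our results hold for either form.

**Theorem (informal).** *To identify every well-separated probbase for $r$ causes, $r$-wise independence is necessary and sufficient when the prior is known, and $(2r-1)$-wise independence when two or more of its entries are unknown.*

With many informative blocks the interviews form $r$ clusters, and any competing explanation of the data must use nearly the same clusters. But $\mathrm{CI}_t$ controls only $t$ moments. It allows a polynomially small fraction of interviews to lie between clusters, and these can be reassigned among causes.

Whether reassignment can move the probbase is then a local question about moments. If every question has probability $z_j$ under cause $j$, the data fix $\sum_j\pi_jz_j^d$ for $d\le t$. There are $r$ unknowns when $\pi$ is known, and $2r-1$ when it is not. We must show that unequal questions are no worse, uniformly over questionnaires. We must also show that a small change which preserves these moments can be made without altering the distribution of $A$ at all.

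Counting unknowns gives the wrong answer for a partly known prior. With two unknown entries it suggests a threshold of $r+1$, whereas the true threshold is $2r-1$.

### 1.2 Notation

Let $[r]=\{1,\dots,r\}$ with $r\ge2$, let $Y_k=\mathbf 1(A_k=1)$, and put $u=\lfloor t/2\rfloor$. A *model* $M$ is a distribution of $(A,D)$ with all $\pi_j>0$. We write $P_j$ for the distribution of $A$ given $D=j$, and $q_j$ for column $j$ of $q$. Let $g$ be the smallest positive number among the $\pi_j$ and the $|\pi_i-\pi_j|$.

A *transversal* $K$ is a set containing one question from each block. With $\|v\|_K^2=\sum_{k\in K}v_k^2$, the *separation* of a probbase is
$$\operatorname{sep}(q)=\max_K\ \min_{i\ne j}\|q_i-q_j\|_K^2 .$$
It is at most $b$, and acts as an effective number of informative blocks. Different pairs of causes may be separated by different questions.

A *rival* of $M$ is a model $M'$ with the same questions, blocks, number of causes and distribution of $A$. Primes denote its parameters. No amount of unlabelled data distinguishes a model from a rival. We compare the two by
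$$d_q=\min_\sigma\max_{k,j}|q_{kj}-q'_{k\sigma(j)}|,\qquad d_V=\min_\sigma\ \frac12\,\mathbb E\sum_j\big|\mathbb P(D=j\mid A)-\mathbb P'(D=\sigma(j)\mid A)\big|,$$
where $\sigma$ ranges over permutations of $[r]$. Thus $d_V$ is also the total variation distance between the two joint distributions, after the best relabelling.

## 2 Related work

Most identifiability theory for latent class models assumes mutual conditional independence. Allman, Matias and Rhodes (2009) obtain generic identifiability from the theorem of Kruskal (1977). In the worst case, with unknown prior, the critical number of variables is $2r-1$. This holds for binomial mixtures (Teicher, 1963) and for variables each of which separates all classes (Tahmasebi et al., 2018; Gordon et al., 2024). Known weights reduce the number of moment equations needed in one dimension; see Lindberg et al. (2021) for Gaussian mixtures.

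It is also known that second-order statistics determine such models only up to a change of basis (Chang, 1996; Anandkumar et al., 2012; Liu et al., 2022). Those results restrict which statistics are used. Here the whole distribution of $A$ is available, and it is the assumption that is weakened.

In psychometrics, pairwise conditional independence is called weak local independence (McDonald, 1981). Stout (1990) showed that a still weaker condition permits consistent estimation of a latent trait as a test grows. Bounded moments likewise permit clustering of separated mixtures (Hopkins and Li, 2018; Kothari et al., 2018).

Among recent work, Cui and Xu (2026) bound the extent of non-identifiability when there are many items and the latent distribution is flexible. Lee and Gu (2026) model within-class dependence with a shared block structure. Kanamori et al. (2026) use independence of pairs of coordinates to recover components from several mixtures. Chen et al. (2026) study partial identification with no independence assumption.

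### 2.1 Relation to our results

To our knowledge, the following are new: the threshold $r$ for general questionnaires, its rise to $2r-1$ with only two unknown prior entries, and the matching rates below the thresholds.

Several ingredients are borrowed. Lemma 1 is the usual moment argument for clustering. Sufficiency of order $2r-1$ adapts the classical annihilating-polynomial argument. Lemma 2 is the commutator calculation for the Boolean lattice (Proctor, 1982). Lemma 3 combines duality with hypercontractivity, as do Austrin and Håstad (2011), and its exponent is familiar from the largest atom of a $t$-wise independent distribution (Peled et al., 2011). The rotation used for Theorem 2 is the second-order ambiguity mentioned above, which LHC also note.

## 3 Theoretical analysis

### 3.1 Thresholds and rates

Fix $t$, a prior $\pi$, and a set $U\subseteq[r]$ of causes whose prior probabilities are unknown. If $|U|\le1$, the prior is known. Consider all questionnaires, and all pairs $(M,M')$ such that:

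- $M$ has prior $\pi$ and $\operatorname{sep}(q)\ge\lambda$;
- $M'$ is a rival of $M$, with $\pi'_j=\pi_j$ for $j\notin U$;
- both models satisfy $\mathrm{CI}_t$.

Let $\rho_q(\lambda)$ and $\rho_V(\lambda)$ be the suprema of $d_q$ and $d_V$ over these pairs. The rival need not be separated or close to $M$.

**Theorem 1.** *Let $r,t\ge2$, and put*
$$t^*=\begin{cases}r&\text{if }|U|\le1,\\ 2r-1&\text{if }|U|\ge2.\end{cases}$$
*There are positive constants $c,C,\lambda_0$, depending only on $t$ and $\pi$, such that for all $\lambda\ge\lambda_0$:*

1. *If $t\ge t^*$, then $\rho_q(\lambda)=0$. For this part, $\lambda\ge\max(128r^3,\,16r/g)$ suffices.*
2. *If $t<t^*$, then $c\lambda^{-\lfloor t/2\rfloor}\le\rho_q(\lambda)\le C\lambda^{-\lfloor t/2\rfloor}$.*
3. *For every $t$, $c\lambda^{-\lfloor t/2\rfloor}\le\rho_V(\lambda)\le C\lambda^{-\lfloor t/2\rfloor}$.*

When the prior is known, the relabelling in the upper bounds preserves $\pi$. No relabelling is therefore needed if the $\pi_j$ are distinct. Parts 1 and 3 together show that the probbase can be identified while the posterior is not.

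For $t\ge3$, part 2 has to be a worst-case statement, since third-order moments determine a generic probbase given enough questions. Our examples have collinear columns, as when causes differ along one axis of severity. Discarding a null set of probbases nonetheless gives no better uniform guarantee.

**Corollary 1.** *Let $2\le t<r$ and let $\lambda$ be sufficiently large. There is a questionnaire with the following property. Take any sample size, any estimator of $q$ from the interviews and $\pi$, and any Lebesgue-null set $\mathcal N$ of probbases. Then for some $\mathrm{CI}_t$ model with prior $\pi$, $\operatorname{sep}(q)\ge\lambda$ and $q\notin\mathcal N$, the estimator has $d_q$-error at least $c(t,\pi)\lambda^{-\lfloor t/2\rfloor}$ with probability at least $1/3$.*

### 3.2 Pairwise independence

Under LHC's assumption, no special probbase is needed.

**Theorem 2.** *Let $r\ge3$.*

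1. *Take any blocks and any $\mathrm{CI}_2$ model in which every value of $(A,D)$ has positive probability and the columns of $q$ are not all equal. Then the model has $\mathrm{CI}_2$ rivals with the same prior and uncountably many different probbases.*
2. *Fix $\pi$, $\gamma>0$ and $\kappa\in(0,1/2)$. There are $c,b_0>0$ such that the following holds for any $b\ge b_0$ blocks of any sizes. Every $q\in[\kappa,1-\kappa]^{s\times r}$ with $\operatorname{sep}(q)\ge\gamma b$ is the probbase of a $\mathrm{CI}_2$ model with prior $\pi$ which has a $\mathrm{CI}_2$ rival with prior $\pi$ and $d_q\ge c/b$.*

By part 1, the probbase is not generically identifiable from $\pi$ and the distribution of $A$ under the assumption as LHC state it. The rate in part 2 is optimal by Theorem 1. It depends on the number of blocks, and enlarging the blocks does not improve it.

LHC also use a VA algorithm $V(\cdot,\hat q)$, assumed to return the true posterior at the true probbase. That assumption alone does not remove the lower bounds on $d_q$. Since $q\ne q'$, a single algorithm can return the posterior of $M$ at $q$ and that of $M'$ at $q'$. A particular algorithm known to be calibrated may, of course, exclude particular rivals.

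### 3.3 Robustness when answers are mutually independent

An analyst may assume only $\mathrm{CI}_2$ when the truth satisfies $\mathrm{CI}_\infty$. The cost of this caution is exponentially small.

**Theorem 3.** *Let $M$ satisfy $\mathrm{CI}_\infty$, with $\operatorname{sep}(q)\ge\lambda\ge16r/g$. Every $\mathrm{CI}_2$ rival, whatever its prior, satisfies*
$$\max(d_V,\ g\,d_q)\le4r\,e^{-\lambda/(12r)}.$$
*For $r\ge3$ and sufficiently large $\lambda$, some such pair with common prior $\pi$ has $d_q\ge e^{-C(\pi)\lambda}$.*

## 4 Discussion

### 4.1 Summary of findings

For fixed $t\ge2$ and $\pi$, and large $\lambda$, the worst-case errors are as follows.

| Prior | Order of independence | Probbase | Posterior |
|---|---|---|---|
| Known | $t<r$ | $\Theta(\lambda^{-\lfloor t/2\rfloor})$ | $\Theta(\lambda^{-\lfloor t/2\rfloor})$ |
| Known | $t\ge r$ | $0$ | $\Theta(\lambda^{-\lfloor t/2\rfloor})$ |
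| At least two entries unknown | $t<2r-1$ | $\Theta(\lambda^{-\lfloor t/2\rfloor})$ | $\Theta(\lambda^{-\lfloor t/2\rfloor})$ |
| At least two entries unknown | $t\ge2r-1$ | $0$ | $\Theta(\lambda^{-\lfloor t/2\rfloor})$ |

### 4.2 Practicalities

Under pairwise independence, our guarantees improve with the number of informative blocks. This is a reason to keep a fine block structure when one is credible. Our upper bounds concern the population distribution, and we give no finite-sample estimator. The separation required for exact identification also far exceeds that of current questionnaires. Theorem 2(1), by contrast, applies at any size.

### 4.3 Wider scope

The arguments apply equally to test items, diagnostic panels and annotators. We leave open the smallest separation at which order $r$ suffices, and the exact order needed for an individual probbase.

## A1 Proofs

### A1.1 Relating to upper bounds on the error

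**Lemma 1.** *Let $M$ and a rival $M'$ satisfy $\mathrm{CI}_2$, with $\operatorname{sep}(q)\ge\lambda\ge16r/g$. Draw $A$, and then draw $D$ and $D'$ from the two posteriors. The causes of $M'$ can be relabelled so that, with $\tau=\mathbb P(D\ne D')$:*

*(a) $\tau\le g/4$. If both models satisfy $\mathrm{CI}_t$, then $\tau\le2r\,u!\,(8/\lambda)^u$.*

*(b) $d_V\le\tau$, $d_q\le\tau/g$ and $|\pi'_j-\pi_j|\le\tau$. If the priors were equal before relabelling, they remain equal.*

*(c) $\|q'_j-q_j\|_K^2\le2$ for every $j$ and every transversal $K$.*

*Proof.* Put $\tau_{ij}=\mathbb P(D=i,D'=j)$. For a transversal $K$ and a unit vector $a\in\mathbb R^K$, let $Z=\sum_{k\in K}a_kY_k$. Let $m_i$ and $m'_j$ be its means given $D=i$ and given $D'=j$. Both conditional variances are at most $1/4$. Integrate
$$(m_i-m'_j)^2\le2(Z-m_i)^2+2(Z-m'_j)^2$$
over the event $\{D=i,D'=j\}$, and maximise over $a$. This gives
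$$\tau_{ij}\|q_i-q'_j\|_K^2\le(\pi_i+\pi'_j)/2.\tag{1}$$

Under $\mathrm{CI}_t$, the conditional central moments of $Z$ of order $2u$ equal their values for independent $Y_k$. Integrating Hoeffding's tail bound $2e^{-2x^2}$ bounds these by $2\,u!\,2^{-u}$. The same argument with $|x+y|^{2u}\le2^{2u-1}(x^{2u}+y^{2u})$ then gives
$$\tau_{ij}\|q_i-q'_j\|_K^{2u}\le2^uu!\,(\pi_i+\pi'_j).\tag{2}$$

Now let $K$ attain $\operatorname{sep}(q)$. For each $i$, choose $\sigma(i)$ with $\tau_{i\sigma(i)}\ge g/r$. By (1), $\|q_i-q'_{\sigma(i)}\|_K\le\sqrt\lambda/4$, so $\sigma$ is injective. Relabel so that $\sigma$ is the identity. Then $\|q_i-q'_j\|_K^2\ge\lambda/4$ for $i\ne j$. Summing (1) over $i\ne j$ gives $\tau\le4r/\lambda\le g/4$. Summing (2) gives the rest of (a).

The coupling gives $d_V\le\tau$ and $|\pi'_j-\pi_j|\le\tau$. Also
$$\pi_j(q_{kj}-q'_{kj})=\mathbb E\big[(Y_k-q'_{kj})\{\mathbf 1(D=j)-\mathbf 1(D'=j)\}\big],$$
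so $d_q\le\tau/g$. If the priors were equal, the relabelled $\pi'_j$ is an entry of $\pi$ within $g/4$ of $\pi_j$, and so equals $\pi_j$. This proves (b).

For (c), substitute $\tau_{jj}\ge3\pi_j/4$ and $\pi'_j\le5\pi_j/4$ into (1). ∎

The upper bounds in Theorem 1(2) and 1(3) follow from (a) and (b).

### A1.2 Relating to identifiability

Given a transversal $K$, let $\mathcal R$ be the commutative real algebra with generators $x_k$, $k\in K$, and relations $x_k^2=0$. Give it the Euclidean norm in which the monomials $x_S=\prod_{k\in S}x_k$ are orthonormal. This algebra lets us treat a whole column of the probbase as a single number.

**Lemma 2.** *Let $L=\sum_ka_kx_k$ with all $|a_k|\le1$, and let $W\in\mathcal R$ be homogeneous of degree $d$. Then*
$$(\|L\|^2-2d)\|W\|^2\le\|LW\|^2\le(d+1)\|L\|^2\|W\|^2.$$

*Proof.* Write $W=\sum_SW_Sx_S$. The coefficient of $x_T$ in $LW$ is $\sum_{k\in T}a_kW_{T\setminus k}$, a sum of $d+1$ terms. Cauchy–Schwarz gives the upper bound.

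Let $X_k$ be multiplication by $x_k$, with adjoint $X_k^*$. For $k\ne k'$, the operators $X_k^*$ and $X_{k'}$ commute. The operator $X_k^*X_k-X_kX_k^*$ multiplies $x_S$ by $1-2\cdot\mathbf 1(k\in S)$. Hence
$$\|LW\|^2-\Big\|\sum_ka_kX_k^*W\Big\|^2=\sum_SW_S^2\Big(\|L\|^2-2\sum_{k\in S}a_k^2\Big),$$
which gives the lower bound. ∎

**Proof of Theorem 1(1).** Relabel as in Lemma 1. Fix any question. Substitute it for the member of its block in a transversal attaining $\operatorname{sep}(q)$, and call the result $K$. It suffices to prove $q=q'$ on $K$. Put
$$L_j=\sum_{k\in K}q_{kj}x_k,\qquad L'_j=\sum_{k\in K}q'_{kj}x_k,\qquad H_j=L'_j-L_j.$$
Then $\|L_i-L_j\|^2\ge\lambda-1$ for $i\ne j$, and $\|H_j\|^2\le2$ by Lemma 1(c).

For $d\le t$, Assumption $\mathrm{CI}_t$ gives
$$\sum_j\pi_jL_j^d=d!\sum_{S\subseteq K,\,|S|=d}\mathbb P(A_k=1\text{ for all }k\in S)\,x_S.$$
The right side is the same for both models. Therefore
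$$\sum_j\pi_jF(L_j)=\sum_j\pi'_jF(L'_j)\tag{3}$$
for every polynomial $F(X)$ of degree at most $t$ with coefficients in $\mathcal R$.

*Known prior and $t\ge r$.* Here $\pi'=\pi$. Define
$$T_h=\pi_hH_h\prod_{i\ne h}(L_h-L_i),$$
and choose $j$ to maximise $\|T_j\|$.

Let $W$ be homogeneous of degree $r-1$, and let $i\ne h$. Since $\lambda\ge128r^3$, Lemma 2 gives $\|(L_h-L_i)W\|^2\ge(\lambda/4)\|W\|^2$ and $\|H_hW\|^2\le2r\|W\|^2$. Thus
$$\|H_hW\|\le\beta\,\|(L_h-L_i)W\|,\qquad\beta=\frac1{4r}.\tag{4}$$
By repeated use of (4), replacing any $m$ of the factors $L_h-L_i$ in $T_h$ by $H_h$ gives an element of norm at most $\beta^m\|T_j\|$.

Apply (3) to a polynomial $F$ of degree $r$ whose derivative is $\prod_{i\ne j}(X-L_i)$. We obtain
$$0=\sum_h\pi_hH_h\int_0^1\prod_{i\ne j}(L_h-L_i+vH_h)\,dv.$$
Expand the products. Every coefficient arising from the integration lies in $(0,1]$.

- The summand $h=j$ consists of $T_j$ and one term for each way of replacing a nonempty set of its factors $L_j-L_i$ by $H_j$.
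- In a summand $h\ne j$, the factor with $i=h$ equals $vH_h$. Its terms therefore come from $T_h$ by replacing $L_h-L_j$, together with any subset of the other $r-2$ differences, by $H_h$.

The triangle inequality gives
$$\|T_j\|\le\big[(1+\beta)^{r-1}-1+(r-1)\beta(1+\beta)^{r-2}\big]\|T_j\|\le\big(\tfrac54e^{1/4}-1\big)\|T_j\|.$$
The last constant is less than $0.61$. Hence $T_j=0$, and so every $T_h=0$. By Lemma 2, multiplication by each $L_h-L_i$ is injective in degrees up to $r-1$. Therefore every $H_h=0$.

*Any prior and $t\ge2r-1$.* For each $j$, apply (3) to $F(X)=\prod_i(X-L'_i)\prod_{i\ne j}(X-L_i)$. This gives
$$H_j\prod_{i\ne j}(L_j-L'_i)(L_j-L_i)=0.$$
Each factor after $H_j$ has coefficients in $[-1,1]$ and squared norm at least $(\sqrt{\lambda-1}-\sqrt2)^2>4r$. By Lemma 2, multiplication by it is injective in degrees up to $2r-2$. Hence $H_j=0$. ∎

### A1.3 Relating to lower bounds

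We use the following form of hypercontractivity (O'Donnell, 2014, Theorem 10.21). Let $z$ be a distribution on a finite set $\Sigma$, with all probabilities at least $\alpha$. Let $\mathcal F$ be the span of the functions on $\Sigma^b$ that depend on at most $t$ coordinates. Then, under $z^{\otimes b}$, every $f\in\mathcal F$ satisfies $\|f\|_4\le(9/\alpha)^{t/4}\|f\|_2$. Combining this with Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ gives
$$\|f\|_2\le(9/\alpha)^{t/2}\|f\|_1.\tag{5}$$

**Lemma 3.** *For $z$ as above and any distribution $y$ on $\Sigma$, there is a distribution $P$ on $\Sigma^b$ which agrees with $z^{\otimes b}$ on every set of at most $t$ coordinates and satisfies $P\ge c(\alpha,t)\,b^{-u}y^{\otimes b}$.*

*Proof.* The vector $y^-=z-\alpha(y-z)$ is a distribution. Put $\nu=y^{\otimes b}+w\,(y^-)^{\otimes b}$, where $w=0$ for even $t$ and $w=\alpha^{-t}$ for odd $t$.

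Under $z$, the function $\varphi=y/z-1$ has mean zero and second moment at most $1/\alpha$. For $\omega\in\Sigma^b$, let $e_d(\omega)=\sum_{|S|=d}\prod_{\ell\in S}\varphi(\omega_\ell)$. Then $\|e_d\|_2\le(b/\alpha)^{d/2}$, and $e_d$ is orthogonal to $\mathcal F$ when $d>t$. The density of $\nu$ with respect to $z^{\otimes b}$ is
$$\sum_d\{1+w(-\alpha)^d\}\,e_d.$$
For odd $t$ the coefficient of $e_t$ vanishes. Thus only degrees $d\le2u$ contribute to $\int f\,d\nu$ for $f\in\mathcal F$. Cauchy–Schwarz and (5) give
$$\Big|\int f\,d\nu\Big|\le C(\alpha,t)\,b^u\|f\|_1\qquad(f\in\mathcal F).$$

Put $\eta=1/(C(\alpha,t)b^u)$. By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le1$ such that $\int f\psi\,dz^{\otimes b}=\eta\int f\,d\nu$ on $\mathcal F$. Then
$$P=(1-\psi)z^{\otimes b}+\eta\nu$$
dominates $\eta y^{\otimes b}$. It agrees with $z^{\otimes b}$ on $\mathcal F$, which includes the constants. ∎

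The next lemma turns equality of $t$ moments into equality of the entire distribution of $A$. For each block $\ell$ and each $i\in\Sigma$, fix a distribution $\mu_{\ell i}$ for the answers in that block. For $z$ in the hyperplane $\sum_iz(i)=1$, define the possibly signed measure
$$Q_z=\bigotimes_{\ell=1}^b\ \sum_{i\in\Sigma}z(i)\mu_{\ell i}.$$
Let $\mathcal Y$ be the set of distributions on $\Sigma$ whose entries are multiples of $1/t$. The polynomials $\phi_y(z)=\prod_i\binom{tz(i)}{ty(i)}$, for $y\in\mathcal Y$, form the Lagrange basis with nodes $\mathcal Y$ for polynomials of degree at most $t$ on the hyperplane.

**Lemma 4.** *Let $J\subseteq[r]$. For $j\in J$, let $z_j$ be a distribution on $\Sigma$, let $z'_j$ lie in the hyperplane, and let $\pi'_j>0$. Suppose that $|\pi'_j-\pi_j|+\|z'_j-z_j\|_\infty\le\delta\le1$ and that*
$$\sum_{j\in J}\pi_jf(z_j)=\sum_{j\in J}\pi'_jf(z'_j)\quad\text{for all polynomials $f$ of degree at most }t.\tag{6}$$

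*(a) There is $C_0=C_0(t,|\Sigma|)$ with the following property. Any model with prior $\pi$ and $\pi_jP_j\ge C_0\delta\sum_{y\in\mathcal Y}Q_y$ for $j\in J$ has a rival which is unchanged outside $J$ and has weights $\pi'_j$ on $J$. Whenever $P_j$ agrees with $Q_{z_j}$ on a set of questions meeting at most $t$ blocks, $P'_j$ agrees with $Q_{z'_j}$ on that set.*

*(b) Suppose that all entries of the $z_j$ are at least $\alpha$, and that $\delta\le c_0b^{-u}$ for a sufficiently small $c_0=c_0(t,\alpha,\pi)$. Then the $P_j$, $j\in J$, can be chosen to satisfy the inequality in (a) and to agree with $Q_{z_j}$ on every set of at most $t$ blocks.*

*Proof.* For $j\in J$, define
$$\pi'_jP'_j=\pi_jP_j+\sum_{y\in\mathcal Y}\{\pi'_j\phi_y(z'_j)-\pi_j\phi_y(z_j)\}\,Q_y.$$
The coefficients in braces are at most $C_0\delta$ in absolute value, so $P'_j\ge0$. By (6) they sum to zero over $j$, so the distribution of $A$ is unchanged.

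On at most $t$ blocks, the marginal of $Q_z$ is a polynomial in $z$ of degree at most $t$. It therefore equals the marginal of $\sum_y\phi_y(z)Q_y$. This proves the statement about marginals and shows that $P'_j$ has mass one.

For (b), apply Lemma 3 to $z_j$ and each $y\in\mathcal Y$, and average the results. Draw $\omega\in\Sigma^b$ from this average. Then draw the blocks independently, block $\ell$ from $\mu_{\ell\omega_\ell}$. The resulting $P_j$ has the required marginals and dominates $c\,b^{-u}\sum_yQ_y$. ∎

**Lower bounds in Theorem 1.** Take one question per block and $\Sigma=\{0,1\}$, and let $\mu_{\ell i}$ be the point mass at answer $i$. We identify $z$ with the number $z(1)$, so that $Q_z$ is the distribution of $b$ independent Bernoulli$(z)$ answers. The probbase will be $q_{kj}=z_j$.

In each construction the $z_j$ stay a fixed distance from each other and from $0$ and $1$. Thus $\operatorname{sep}(q)\ge\lambda$ holds for some $b$ of order $\lambda$, and it suffices to produce an error of order $b^{-u}$. We take $\epsilon$ to be a sufficiently small constant multiple of $b^{-u}$.

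*Part 2, known prior and $t<r$.* Put $z_j=j/(r+1)$ and $z'_r=z_r+\epsilon$. Consider the equations
$$\sum_j\pi_j(z'_j)^d=\sum_j\pi_jz_j^d,\qquad d=1,\dots,r-1,$$
in $z'_1,\dots,z'_{r-1}$. At $\epsilon=0$ and $z'=z$, their Jacobian is a rescaled Vandermonde matrix and is invertible. The implicit function theorem gives a solution with $z'-z=O(\epsilon)$.

Thus (6) holds with $J=[r]$ and $\pi'=\pi$, and Lemma 4 supplies a model and a rival satisfying $\mathrm{CI}_t$. The identity labelling has error at least $\epsilon$. Any other has error at least $1/(r+1)-O(\epsilon)$. Hence $d_q\ge\epsilon$.

*Part 2, $|U|\ge2$ and $t\le2r-2$.* Number the causes so that $1,r\in U$. Put $\pi'_1=\pi_1+\epsilon$ and $\pi'_r=\pi_r-\epsilon$, leaving the other entries unchanged.

The Gauss–Lobatto rule on $[1/4,3/4]$ has nodes $1/4=z_1<\dots<z_r=3/4$ and positive weights $w_j$, and integrates polynomials of degree at most $2r-3$ exactly (Davis and Rabinowitz, 1984). Keeping $z_1$ and $z_r$ fixed, we perturb the interior nodes and the weights to solve
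$$\sum_jw_j\int_0^1f\Big(z_j+\frac{v\epsilon w_j}{\pi'_j}\Big)\,dv=\int_{z_1}^{z_r}f(x)\,dx\qquad(\deg f\le2r-3).\tag{7}$$
This is a smooth system of $2r-2$ equations in $2r-2$ unknowns, and the Lobatto rule solves it at $\epsilon=0$.

At that point, the columns of the Jacobian are the functionals $f\mapsto f(z_j)$ for all $j$, and $f\mapsto w_j\frac{df}{dx}(z_j)$ for $1<j<r$. A polynomial annihilated by all of them has $2r-2$ zeros counted with multiplicity, and so is zero. The Jacobian is therefore invertible, and (7) has a nearby solution for small $\epsilon$.

Put $z'_j=z_j+\epsilon w_j/\pi'_j$. For $F$ of degree at most $2r-2$, apply (7) to its derivative and multiply by $\epsilon$:
$$\sum_j\pi'_j\{F(z'_j)-F(z_j)\}=\epsilon\{F(z_r)-F(z_1)\}=\sum_j(\pi_j-\pi'_j)F(z_j).$$
This is (6). Lemma 4 gives a model and a rival whose priors differ only at causes $1$ and $r$. As before, $d_q\ge c\epsilon$.

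*Part 3.* Put $z_j=j/(r+1)$ and
$$\zeta=\sum_{m=0}^{t+1}(-1)^m\binom{t+1}{m}Q_{m/(t+1)}.$$
Every marginal of $\zeta$ on at most $t$ questions vanishes, being a $(t+1)$th difference of a polynomial of degree at most $t$. The mass of $\zeta$ at the all-zero string tends to $1$ as $b\to\infty$.

By Lemma 3 and averaging, choose each $P_j$ to agree with $Q_{z_j}$ on every $t$ questions and to dominate $c\,b^{-u}\sum_mQ_{m/(t+1)}$. Add $\epsilon\zeta$ to $\pi_1P_1$ and subtract it from $\pi_2P_2$. The result is a $\mathrm{CI}_t$ rival with the same prior and probbase.

Under the identity labelling, the total variation distance is at least $\epsilon/2$ for large $b$. Under any other labelling, the distributions of $(A_1,D)$ already differ by a positive constant, because the $z_j$ are distinct. Hence $d_V\ge\epsilon/2$. ∎

**Proof of Corollary 1.** Take the known-prior pair above, built for separation $4\lambda$. For small $\epsilon$, both models have separation at least $2\lambda$.

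In each model, given $D=j$, independently replace each answer $A_k$ with probability $\delta$ by a fresh Bernoulli$(\theta_{kj})$ answer. This preserves the prior and $\mathrm{CI}_t$. As $\theta$ varies, the new probbase $(1-\delta)q+\delta\theta$ fills an open set, so both new probbases can be chosen outside $\mathcal N$.

For sample size $n$, the two sampling distributions are within $2nb\delta$ in total variation. Choose $\delta$ so small that this is at most $1/3$, both separations are at least $\lambda$, and $d_q\ge2\epsilon/3$. The events that the estimate lies at distance less than $\epsilon/3$ from each probbase are disjoint. Their probabilities under the respective models therefore sum to at most $4/3$, and one is at most $2/3$. ∎

**Proof of Theorem 2.** Number the causes so that $q_1,q_2,q_3$ are not all equal. Take $t=2$ and $\Sigma=J=\{1,2,3\}$. Define a $3\times3$ matrix $\Omega$ by $(\Omega x)_j=(x_{j+1}-x_{j-1})/\pi_j$, with indices modulo $3$.

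Let $G=\operatorname{diag}(\pi_1,\pi_2,\pi_3)$. Then $\Omega\mathbf 1=0$ and $G\Omega$ is skew-symmetric. Hence $R=\exp(\epsilon\Omega)$ satisfies $R\mathbf 1=\mathbf 1$ and $R^TGR=G$.

For any distributions $z_1,z_2,z_3$ on $\Sigma$, the points $z'_j=\sum_iR_{ji}z_i$ lie in the hyperplane and satisfy $\sum_j\pi_jz'_j(z'_j)^T=\sum_j\pi_jz_jz_j^T$. On the hyperplane, every polynomial of degree at most two is a quadratic form. Thus (6) holds with $\pi'=\pi$ and $\delta=O(\epsilon)$. In both applications below, the rival given by Lemma 4 has
$$q'_j=\sum_iR_{ji}q_i=q_j+\epsilon\,\frac{q_{j+1}-q_{j-1}}{\pi_j}+O(\epsilon^2)\qquad(j\in J),\tag{8}$$
uniformly over entries.

For part 1, let $\mu_{\ell i}$ be the distribution of block $\ell$ given $D=i$, and let $z_j$ be the point mass at $j$. Then $P_j$ agrees with $Q_{z_j}$ on single questions and on pairs from distinct blocks. In the block form, it agrees on pairs of blocks. By strict positivity, Lemma 4(a) applies for all small $\epsilon$ and gives $\mathrm{CI}_2$ rivals. By (8), their probbases trace a nonconstant continuous curve.

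For part 2, put $z_j(i)=(1-\kappa)\mathbf 1(i=j)+\kappa/3$. Choose $\mu_{\ell i}$ so that each question $k\in B_\ell$ has answer $1$ with probability
$$\tilde q_{ki}=\frac{q_{ki}-\kappa(q_{k1}+q_{k2}+q_{k3})/3}{1-\kappa}\in[0,1].$$
Then $\sum_iz_j(i)\tilde q_{ki}=q_{kj}$. For $j>3$, take independent answers with probabilities $q_{kj}$.

Lemma 4(b) applies with $\epsilon$ a small constant multiple of $1/b$. The separation condition gives $\|q_i-q_j\|_\infty\ge\sqrt\gamma$ for $i\ne j$. By (8), the identity labelling has error at least $\epsilon\sqrt\gamma/2$. Every other labelling has error at least $\sqrt\gamma-O(\epsilon)$. Hence $d_q\ge c/b$. ∎

### A1.4 Relating to robustness

**Proof of Theorem 3.** Couple and relabel as in Lemma 1, and restrict all vectors to a transversal attaining $\operatorname{sep}(q)$. Let $\Pi$ be the orthogonal projection onto the span of the differences $q_i-q_j$. Its rank is less than $r$. Define
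$$f_j=\|\Pi(Y-q_j)\|^2-\sum_k\Pi_{kk}(Y_k-q_{kj})^2.$$
The subtracted sum lies in $[0,r]$ and removes the diagonal terms of the quadratic form. Pairwise independence therefore gives
$$\mathbb Ef_D=0,\qquad\mathbb E[f_j\mid D'=j]\le\|\Pi(q'_j-q_j)\|^2.$$

Put $\xi=\|\Pi(Y-q_D)\|$ and $\xi'=\|\Pi(Y-q_{D'})\|$, using the columns of $q$ in both. Put $S=\mathbb E[\xi^2;D\ne D']$ and $S'=\mathbb E[(\xi')^2;D\ne D']$. Then
$$S'-S-r\tau\le\mathbb E[f_{D'}-f_D]\le\sum_j\pi'_j\|\Pi(q'_j-q_j)\|^2.\tag{9}$$
Moreover,
$$\pi'_j\Pi(q'_j-q_j)=\mathbb E\big[\Pi(Y-q_j)\{\mathbf 1(D'=j)-\mathbf 1(D=j)\}\big].$$
By Cauchy–Schwarz, the right side of (9) is at most $\tau(S+S')/\min_j\pi'_j$. Since $\tau\le g/4$ and $\pi'_j\ge3g/4$, this is at most $(S+S')/3$. Hence $S'\le2S+3r\tau/2$.

On $\{D\ne D'\}$ we have $\lambda\le2\xi^2+2(\xi')^2$, so $\lambda\tau\le6S+3r\tau$. As $\lambda\ge16r$, this gives $\lambda\tau\le12S$. Splitting $S$ according to whether $\xi^2$ exceeds $\lambda/24$ yields
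$$\lambda\tau\le24\,\mathbb E[\xi^2;\ \xi^2>\lambda/24].$$

Under $\mathrm{CI}_\infty$, apply Hoeffding's inequality to each vector of an orthonormal basis of the range of $\Pi$. This gives $\mathbb P(\xi^2>x)\le2re^{-2x/r}$. Integrating,
$$\tau\le2r(1+12r/\lambda)\,e^{-\lambda/(12r)}\le4r\,e^{-\lambda/(12r)}.$$
Lemma 1(b) now gives the upper bound.

For the lower bound, use the known-prior construction for Theorem 1(2), with $t=2$ and $b=\lceil(r+1)^2\lambda\rceil$, but take $P_j=Q_{z_j}$. This model satisfies $\mathrm{CI}_\infty$, and $P_j\ge(r+1)^{-b}Q_y$ for every $y\in\mathcal Y$. Lemma 4(a) applies with $\epsilon=c\,(r+1)^{-b}$ and gives $d_q\ge\epsilon\ge e^{-C\lambda}$. ∎
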